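\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\iw}{\mathrm{IW}}
\newcommand{\iwp}{\mathrm{IWP}}
\newcommand{\gwp}{\mathrm{WP}}
\newcommand{\mc}{\mathbf{c}}
\newcommand{\qedwhite}{\hfill\ensuremath{\Box}}
\newcommand{\stm}[1]{\medskip{\it #1.}\ }
\newcommand{\rf}{\par\noindent\hangindent=1.5em}

\begin{document}
\title{$G$-Wishart Processes and Exact Bayesian Graph Selection\\ for Multivariate Functional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\bf Abstract}\end{center}

Bayesian inference for the conditional independence graph of several random functions usually begins by truncating each function to finitely many coefficients. We show that the posterior can be defined, and is consistent, without truncation. For every finite undirected graph, decomposable or not, we construct a conjugate prior on infinite-rank Gaussian processes that are Markov over the graph. We call it the $G$-Wishart process. Given the whole curves, the Bayes factor of a graph is a ratio of normalizing constants and is the limit of its truncated versions. For one fixed prior, the posterior selects the true graph almost surely. This holds for a fixed number of fully observed, centered Gaussian curves whose joint law is equivalent to the product of its marginals, under a polynomial condition on the basis and a logarithmic condition on the tails of the cross-correlations. We also determine when the strong hyper Markov property survives in infinite dimensions. Among laws with bounded interaction operators, finite mean and sufficiently rich support, a decomposable graph carries a strong hyper Markov law if and only if it is a forest. On a tree, every such law either fixes all marginal covariances or is a $G$-Wishart process.

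\section{Introduction}

Bayesian analysis of Gaussian graphical models rests on conjugate priors. For decomposable graphs, Dawid and Lauritzen (1993) introduced the hyper-inverse-Wishart law and showed that its strong hyper Markov property reduces inference to separate calculations on cliques. Roverato (2002) and Atay-Kayis and Massam (2005) developed the $G$-Wishart law for general graphs, where the marginal likelihood is a ratio of two normalizing constants. For vector data and decomposable graphs, consistency of the posterior on graphs was proved by Niu, Pati and Mallick (2021).

When every node carries a function, most of the theory is frequentist. Qiao, Guo and James (2019) applied a group penalty to truncated principal component scores, and Li and Solea (2018) thresholded an estimated precision operator. Zapata, Oh and Petersen (2022) and Dey et al.\ (2022) assumed partial separability, which splits the problem into independent finite-dimensional ones. Waghmare, Masak and Panaretos (2023) formulated a graphical lasso without truncation and proved its consistency under incoherence and regularity conditions. The Bayesian procedures of Zhang et al.\ (2021) and Niu, Hur, Absher and Brown (2021) place shrinkage priors on finitely many basis coefficients.

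Zhu, Strawn and Dunson (2016) set out to carry the Dawid--Lauritzen theory over to function space. They constructed a hyper-inverse-Wishart process for decomposable graphs, and proved conjugacy and the strong hyper Markov property when its scale kernel has finite rank. Their inference uses truncated curves. They asked whether the graph can be inferred exactly, with no approximation of the curves, and they raised the possibility of an extension to non-decomposable graphs. Their finite-rank restriction leads to a third question, namely which strong hyper Markov laws exist in infinite dimensions at all.

We address the three questions with one construction. The difficulty with an inverse-Wishart process of full rank on two or more nodes is that, under almost every draw, each curve determines the others (Lemma 1(c) in the Appendix). We therefore keep the inverse-Wishart process for each single node, and give a proper prior to the operators through which different nodes interact. The resulting $G$-Wishart process exists and is conjugate for every graph (Theorem 1). It yields an exact posterior on graphs when the interactions have exponential moments (Theorem 3). For a specific prior this posterior is consistent, for centered Gaussian data satisfying Conditions 1 and 2 below (Theorem 4). No incoherence, partial separability or decomposability is assumed, and nothing is tuned to the sample size. Finally, among laws with bounded interactions, finite mean and rich support, the construction is forced on trees by the strong hyper Markov property, unless all marginal covariances are known. In the same class that property is impossible once the graph contains a triangle (Theorem 2).

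Several ingredients have finite-dimensional ancestors. Geiger and Heckerman (1998, 2002) characterized the Wishart law by parameter independence, assuming a density, and found that with two variables an arbitrary function of the off-diagonal precision may multiply the density. This free factor is what we use in infinite dimensions. The underlying independence is the property of Matsumoto and Yor (2001), extended to matrices by Letac and Weso\l owski (2000) and to trees by Massam and Weso\l owski (2004). Separate priors on diagonal and off-diagonal precisions appear in Wang (2015). Our use of random continued fractions follows Letac and Seshadri (1983) and Bernadac (1995), and the prior in Theorem 4(ii) is non-local in the sense of Johnson and Rossell (2010). The infinite-dimensional construction, the classification and the consistency theorem appear to be new. In particular, we know of no earlier consistency theorem for a graph posterior that conditions on whole curves under a prior that does not depend on the sample size.

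\section{$G$-Wishart Processes for Multivariate Functional Data}

\subsection{Review of Hyper Markov Laws and Inverse-Wishart Processes}

Let $G=(V,E)$ be an undirected graph on $V=\{1,\dots,p\}$. A pair $(A,B)$ with $A\cup B=V$ is a {\it decomposition} if $A\cap B$ is complete and separates $A\setminus B$ from $B\setminus A$. As in Dawid and Lauritzen (1993), $B=V$ is allowed. For a distribution $P$, write $P_A$ for its marginal on $A$ and $P_{B|A}$ for its conditional distribution on $B$ given $A$. A law on distributions that are Markov over a decomposable graph is {\it strong hyper Markov} if $P_{B|A}$ and $P_A$ are independent for every decomposition. In that case $P_{B|A}$ is independent of $P_A$ whenever $A$ is complete.

Node $j$ carries a centered square integrable random function $f_j$. We fix an orthonormal basis for each node and replace $f_j$ by its entire coefficient sequence $c_j\in H=\ell^2$. Write $\mc=(c_1,\dots,c_p)$, and let $e_1,e_2,\dots$ be the coordinate vectors of $H$. The operator, trace and Hilbert--Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. We write $F\succ0$ if $F\geq\epsilon I$ for some $\epsilon>0$. Let $\mathcal{K}$ be the set of injective, nonnegative, trace class operators on $H$. The $M$th {\it section} $X^M$ of an operator $X$ is its compression to the first $M$ coordinates of each node.

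In the parameterization of Dawid (1981), a matrix has law $\iw(\delta,U)$ if its inverse $K$ has density proportional to
\[
(\det K)^{a}\exp\{-\tr(UK)/2\},\qquad a=(\delta-2)/2 .
\]
We take $\delta>2$ throughout. These laws are consistent under compression. For $U\in\mathcal{K}$ they define the inverse-Wishart process $\iwp(\delta,U)$, whose sections are $\iw(\delta,U^M)$; see Dawid (1981), Shah, Wilson and Ghahramani (2014) and Zhu et al.\ (2016). Its draws lie in $\mathcal{K}$ by Lemma 1(a).

\subsection{Gaussian Processes with Bounded Interactions}
\label{sec:model}

For a bounded operator $X\geq0$ and a bounded self-adjoint $F$ with $I+X^{1/2}FX^{1/2}\succ0$, put
\[
X\odot F=X^{1/2}(I+X^{1/2}FX^{1/2})^{-1}X^{1/2}.
\]
This equals $(X^{-1}+F)^{-1}$ when $X$ is invertible. If $X$ is trace class, then $N(0,X\odot F)$ has density $\det(I+X^{1/2}FX^{1/2})^{1/2}\exp(-\langle c,Fc\rangle/2)$ with respect to $N(0,X)$, where $\det$ is the Fredholm determinant (Bogachev 1998). Multiplying densities gives $(X\odot F)\odot F'=X\odot(F+F')$.

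\stm{Definition 1} Let $D=\diag(D_1,\dots,D_p)$ with $D_j\in\mathcal{K}$, and let $T=(T_{ij})$ be a bounded self-adjoint operator on $H^p$ with zero diagonal blocks. The pair $(D,T)$ is {\it admissible} if $I+D^{1/2}TD^{1/2}\succ0$. Put $\Delta(D,T)=\det(I+D^{1/2}TD^{1/2})$ for admissible pairs, and $\Delta(D,T)=0$ otherwise. An admissible pair defines the centered Gaussian measure
\begin{equation}
P_{D,T}(d\mc)=\Delta(D,T)^{1/2}\exp\Big(-\sum_{i<j}\langle c_i,T_{ij}c_j\rangle\Big)\prod_{j}N(0,D_j)(dc_j),
\label{eq:model}
\end{equation}
with covariance $Q=D\odot T$. We call $T_{ij}$ the {\it interaction} of $i$ and $j$. Let $\mathcal{M}(G)$ be the set of these measures with $T_{ij}=0$ for $(i,j)\notin E$.

\medskip
Since $D^{1/2}TD^{1/2}$ has trace zero, $0\leq\Delta\leq1$. Because the density in (\ref{eq:model}) factorizes, every member of $\mathcal{M}(G)$ is globally Markov over $G$.

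Conditionals and marginals can be read from (\ref{eq:model}). Split $V$ into disjoint sets $A$ and $B$. Given $\mc_A$, the vector $\mc_B$ is Gaussian with covariance $C_B=D_B\odot T_{BB}$ and mean $-C_BT_{BA}\mc_A$. This is the only continuous version of the conditional distribution, and $C_B$ is injective. Thus $(D,T)$ is identifiable, and $P_{B|A}$ is equivalent to $(C_B,T_{BA})$, or to $(D_B,T_{BB},T_{BA})$. With $\Xi=T_{AB}C_BT_{BA}$, integrating out $\mc_B$ gives $Q_{AA}=D_A\odot(T_{AA}-\Xi)$. Hence
\begin{equation}
C_A=Q_{AA}\odot(T_{AB}C_BT_{BA}).
\label{eq:recursion}
\end{equation}
The marginal $P_A$ is again of the form (\ref{eq:model}), with parameters
\begin{equation}
D_i'=D_i\odot(-\Xi_{ii}),\qquad T'_{ik}=T_{ik}-\Xi_{ik},\qquad i,k\in A,\ i\neq k.
\label{eq:marginal}
\end{equation}

\subsection{The $G$-Wishart Process}

Let $U=\diag(U_1,\dots,U_p)$ with $U_j\in\mathcal{K}$. For each edge $e=(i,j)$ with $i<j$, let $\nu_e$ be a $\sigma$-finite measure for the block $T_{ij}$, and put $\nu=\prod_{e\in E}\nu_e$. Spaces of operators carry the $\sigma$-algebra generated by the matrix entries. With independent $D_j\sim\iwp(\delta,U_j)$, define
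\begin{equation}
Z_{\delta,U}(T)=\EE\,\Delta(D,T)^{(\delta-2)/2},\qquad
I_G(\delta,U,\nu)=\int Z_{\delta,U}(T)\,\nu(dT).
\label{eq:Z}
\end{equation}

\stm{Definition 2} If $0<I_G(\delta,U,\nu)<\infty$, the {\it $G$-Wishart process} $\gwp_G(\delta,U,\nu)$ is the law on $\mathcal{M}(G)$ under which $(D,T)$ has distribution
\[
I_G(\delta,U,\nu)^{-1}\,\Delta(D,T)^{(\delta-2)/2}\prod_{j}\iwp(\delta,U_j)(dD_j)\;\nu(dT).
\]

In finite dimensions, $K=D^{-1}+T$ is the precision matrix. If $\nu$ is Lebesgue measure, Definition 2 then gives the usual $G$-Wishart law with block diagonal scale $U$. Lebesgue measure is the only ingredient with no counterpart on $\ell^2$, and the next theorem shows that conjugacy does not depend on it.

For observations $\mc_1,\dots,\mc_n$ with $\mc_r=(c_{r1},\dots,c_{rp})$, put $S=\sum_r\mc_r\otimes\mc_r$ and
\[
\widetilde\delta=\delta+n,\qquad \widetilde U_j=U_j+S_{jj},\qquad
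\widetilde\nu_{(i,j)}(dt)=\exp\Big(-\sum_{r}\langle c_{ri},t\,c_{rj}\rangle\Big)\nu_{(i,j)}(dt).
\]

\stm{Theorem 1} Let $G$ be any finite undirected graph and let $\delta>2$.
\begin{itemize}
\item[(i)] For every $T$, $\exp(-\|T\|\tr U/2)\leq Z_{\delta,U}(T)\leq1$. In particular, $\gwp_G(\delta,U,\nu)$ exists whenever the $\nu_e$ are probability measures.
\item[(ii)] Under $\gwp_G(\delta,U,\nu)$, each marginal covariance $Q_{jj}$ has law $\iwp(\delta,U_j)$ and is independent of the conditional distribution of the other nodes given node $j$.
\item[(iii)] If $P\sim\gwp_G(\delta,U,\nu)$ and $\mc_1,\dots,\mc_n$ are independent draws from $P$, then the posterior law of $P$ is almost surely $\gwp_G(\widetilde\delta,\widetilde U,\widetilde\nu)$.
\end{itemize}

By (ii), a single curve has the same prior under every graph, and it is the prior used by Zhu et al.\ (2016). Only the coupling between curves has changed.

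\subsection{Classification of Strong Hyper Markov Laws}

Point masses are strong hyper Markov, so a classification needs some assumption on the support. We ask only that the prior does not rule out a small ball of finite-rank interactions.

\stm{Definition 3} A random bounded operator is {\it rich} if there are a finite-rank operator $t_0$ and $\epsilon>0$ with the following property. For every finite-rank $t$ with $\|t-t_0\|_1<\epsilon$, every operator-norm ball centered at $t$ has positive probability. A law on $\mathcal{M}(G)$ is rich if, for every edge or triangle $C$ and every $j\in C$, the interaction between $j$ and $C\setminus\{j\}$ in the marginal $P_C$ is rich.

\medskip
A random Hilbert--Schmidt operator is rich as soon as its support has an interior point. No density is assumed.

\stm{Theorem 2} Let $G$ be decomposable, and consider laws on $\mathcal{M}(G)$ with $\EE\tr Q<\infty$.
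\begin{itemize}
\item[(i)] If $G$ is a forest, every $G$-Wishart process is strong hyper Markov. It is rich if each $\nu_e$ has full support in the Hilbert--Schmidt operators.
\item[(ii)] If $G$ is a tree with $p\geq2$, then every rich strong hyper Markov law either is a $G$-Wishart process or makes all of $Q_{11},\dots,Q_{pp}$ nonrandom.
\item[(iii)] If $G$ contains a triangle, no rich law is strong hyper Markov.
\end{itemize}

A decomposable graph with no triangle is a forest, so (i) and (iii) settle existence for every decomposable graph. Part (iii) has no finite-dimensional analogue, since the hyper-inverse-Wishart law exists on every decomposable graph. Its proof shows that two nodes of the triangle would have to follow one joint inverse-Wishart process, and would then determine each other.

One might try to avoid inverse-Wishart processes by using a dominated model. The same argument shows that this fails already for one edge, with no assumption on moments or interactions.

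\stm{Corollary 1} Let $G$ be a single edge and let $P_0=N(0,U_1)\times N(0,U_2)$ with $U_1,U_2\in\mathcal{K}$. Give the set of centered Gaussian measures equivalent to $P_0$ the total variation metric. Every strong hyper Markov law on this set has nowhere dense support.

\section{Bayesian posterior inference}

\subsection{Exact Posterior Inference for the Graph}

Let $\pi$ be a distribution on all undirected graphs on $V$. Fix $\delta$, $U$ and a probability measure $\nu_e$ for each pair of nodes, and consider the model
\begin{equation}
\mc_r\mid P\sim P\ \text{ independently},\qquad P\mid G\sim\gwp_G(\delta,U,\nu),\qquad G\sim\pi .
\label{eq:hier}
\end{equation}
Its {\it truncated version} at level $M$ replaces $D$, $T$, $U$ and the data by their sections in (\ref{eq:model}), (\ref{eq:Z}) and Definition 2.

\stm{Theorem 3} Suppose that $\int e^{s\|t\|}\nu_e(dt)<\infty$ for all $s$ and $e$. Then the marginal laws of the data under different graphs are mutually absolutely continuous, and
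\begin{equation}
\pi(G\mid\mc_1,\dots,\mc_n)\ \propto\ \pi(G)\,\frac{I_G(\widetilde\delta,\widetilde U,\widetilde\nu)}{I_G(\delta,U,\nu)} .
\label{eq:post}
\end{equation}
The ratio is finite, positive and continuous at every data set in $(H^p)^n$, and (\ref{eq:post}) is the only continuous version of the posterior. For every data set, it is the limit as $M\to\infty$ of the posteriors in the truncated versions.

\medskip
On a forest the ratio in (\ref{eq:post}) is a product of two-node Bayes factors over the edges; see Appendix E. In general it is a ratio of two expectations, as for the finite-dimensional $G$-Wishart law.

\subsection{Consistency of the Exact Posterior}

Now let the data be independent draws from a fixed $N(0,Q^*)$, which need not have bounded interactions. Put $\Sigma=\diag(\Sigma_1,\dots,\Sigma_p)$ with $\Sigma_j=Q^*_{jj}$. By Baker (1973),
\[
Q^*=\Sigma^{1/2}(I+W^*)\Sigma^{1/2},
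\]
where the cross-correlation operator $W^*$ has zero diagonal blocks and vanishes on the kernel of $\Sigma$. A star on $Q$, $W$, $\Lambda$ or $G$ marks a true value; elsewhere it denotes an adjoint.

\stm{Condition 1} $W^*$ is Hilbert--Schmidt and $I+W^*\succ0$.

\medskip
By the Feldman--H\'ajek theorem, Condition 1 says that the joint law is equivalent to the product of its marginals. It is the equivalence assumption of Waghmare et al.\ (2023). Let $\Lambda^*$ be the off-diagonal part of $(I+W^*)^{-1}$. As they show, $f_i$ and $f_j$ are conditionally independent given the other curves if and only if $\Lambda^*_{ij}=0$. The true graph $G^*$ therefore has the edges with $\Lambda^*_{ij}\neq0$.

Let $\Pi_M$ be the block diagonal orthogonal projection whose $j$th block has range spanned by $\Sigma_j^{1/2}e_1,\dots,\Sigma_j^{1/2}e_M$.

\stm{Condition 2} (a) For each $j$, all $e_k$ lie in the range of $\Sigma_j^{1/2}$. The vectors $\Sigma_j^{-1/2}e_k$ span a dense subspace and have norms $O(k^\beta)$ for some $\beta>0$. (b) $\|W^*(I-\Pi_M)\|_2=o(1/\log M)$.

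\medskip
Part (a) says that the basis functions span a dense subspace of the reproducing kernel Hilbert space of $f_j$ and have polynomially bounded norms there. If the basis is the eigenbasis, (a) is a polynomial lower bound on the eigenvalues, and (b) reads
\[
\sum_{i\neq j}\ \sum_{k\geq1}\ \sum_{l>M}\mathrm{corr}(c_{ik},c_{jl})^2=o\{(\log M)^{-2}\}.
\]

Let $\gamma$ be the law of a random operator with independent entries $t_{kl}\sim N\{0,(kl)^{-2}\}$. Put $|t|_w^2=\sum_{k,l}e^{-k-l}t_{kl}^2$, and define
\begin{equation}
\nu_0(dt)\ \propto\ \exp\big\{-\|t\|_2^{12}-\exp(1/|t|_w)\big\}\,\gamma(dt).
\label{eq:nu0}
\end{equation}
The first term in the exponent controls the tails. The second makes very weak edges improbable.

\stm{Theorem 4} Fix $p$, $\delta>2$ and $U_1,\dots,U_p\in\mathcal{K}$. Suppose that $\pi(G^*)>0$ and that Condition 1 holds. The graph $G^*$ may be arbitrary.
\begin{itemize}
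\item[(i)] Suppose that each $\nu_e$ has full support in the Hilbert--Schmidt operators and that $\int\exp(\|t\|_2^{12})\,\nu_e(dt)<\infty$. Then there is $b>0$ such that, almost surely for all large $n$, the posterior (\ref{eq:post}) gives probability at most $e^{-bn}$ to the graphs that miss an edge of $G^*$.
\item[(ii)] Suppose that each $\nu_e=\nu_0$ and that Condition 2 also holds. Then there is $b>0$ such that, almost surely for all large $n$,
\[
\pi(G^*\mid\mc_1,\dots,\mc_n)\ \geq\ 1-\exp\{-bn/(\log n)^2\}.
\]
\end{itemize}

The prior in (ii) does not involve $n$, $\beta$ or the true marginal covariances, and the scales $U_j$ need not resemble those covariances. If the candidate graphs are pairwise non-nested, as spanning trees are, part (i) already gives consistency under Condition 1 alone.

\section{Discussion}

In infinite dimensions, conjugacy and the strong hyper Markov property separate. Conjugacy, exact Bayes factors and consistent selection are available on every graph. Within the class of Theorem 2, the strong hyper Markov property is available only on forests. To keep it on a graph with a triangle, one must leave that class, for instance by confining the interactions to finitely many coefficients or to a partially separable form.

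Our results are theoretical. We have no closed form for $I_G$, and we have not studied algorithms for evaluating it. A numerical method would use finite sections, but Theorem 3 turns the truncation level into a matter of numerical accuracy for a fixed target.

Theorem 4 assumes a fixed number of nodes, a known zero mean and fully observed curves. Condition 1 excludes cross-correlations that persist at all frequencies. The measure $\nu_0$ was chosen to cover a large class of processes, and we make no claim that it detects weak edges at an optimal rate. We do not know which processes can be handled when $\nu_e$ is simply Gaussian.

\section*{Appendix: Proofs}

\subsection*{A. Conventions, Lemma 1 and proof}

The letters $b$ and $C$, without subscripts, denote positive constants that may change from line to line, except where $C$ names a set of nodes or an operator argument.

We often use the following continuity. If nonnegative operators $D_m$ converge to $D$ in trace norm, then $D_m^{1/2}\to D^{1/2}$ in Hilbert--Schmidt norm by the Powers--St\o rmer inequality. Hence $D_m^{1/2}TD_m^{1/2}$ converges in trace norm, and $\Delta(D_m,T)\to\Delta(D,T)$. If $(D,T)$ is admissible, the operators $Q$, $C_B$, $\Xi$ and $D'$ of Section \ref{sec:model} also converge in trace norm. This applies in particular to the sections $D^M$.

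\stm{Lemma 1} Let $D\sim\iwp(\delta,U)$ with $\delta>2$ and $U\in\mathcal{K}$.
\begin{itemize}
\item[(a)] $D\in\mathcal{K}$ almost surely and $\EE D=U/(\delta-2)$. The law of $D$ is weakly continuous in $U$, both carrying the trace norm.
\item[(b)] Given independent draws $c_1,\dots,c_n$ from $N(0,D)$, the law of $D$ is $\iwp(\delta+n,U+\sum_rc_r\otimes c_r)$. The marginal law of the draws has full support in $H^n$.
\item[(c)] Fix a coordinate and an infinite set of other coordinates. Almost surely, the conditional variance under $N(0,D)$ of that coordinate given the others is zero.
\item[(d)] If $\delta>4$, then $\EE\|D-\EE D\|_2^2\leq2(\tr U)^2/\{(\delta-2)^2(\delta-4)\}$.
\end{itemize}

{\it Proof.} The sections have means $U^M/(\delta-2)$, so $D$ is nonnegative and trace class almost surely. The laws of the sections are continuous in $U$, and
\[
\EE\|D-D^M\|_1\leq2\{\EE\tr D\cdot\EE\tr(D-D^M)\}^{1/2}.
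\]
The right side tends to zero uniformly along a convergent sequence of scales. This proves weak continuity.

By the matrix-$t$ representation (Dawid 1981), the array with rows $c_1,\dots,c_n$ has the law of $\Omega^{-1/2}Y$. Here $\Omega$ is an $n\times n$ Wishart matrix with $\delta+n-1$ degrees of freedom and identity scale, and $Y$ is independent of $\Omega$ with independent $N(0,U)$ rows. This gives full support. It also shows that the span of the $c_r$ has the same law as the span of $n$ independent $N(0,U)$ vectors. The distance from each $e_k$ to that span therefore tends to zero. Since each $c_r$ lies in the closure of the range of $D$, the operator $D$ is injective.

Given the first $M'\geq M$ coordinates of the draws, the law of $D^M$ is the $M$th section of the law stated in (b), whatever $M'$ is. Martingale convergence proves (b).

The conditional variance of coordinate $k$ given $M$ others has the law of $u/\chi^2_{\delta+M}$ with $u\leq\langle e_k,Ue_k\rangle$. This proves (c), using only the laws of finite compressions. Finally, (d) follows by summing the entrywise variances
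$\{\delta U_{kl}^2+(\delta-2)U_{kk}U_{ll}\}/\{(\delta-1)(\delta-2)^2(\delta-4)\}$. \qedwhite

\subsection*{B. Lemma 2 and proof}

\stm{Lemma 2} Split $V$ into disjoint sets $A$ and $B$, and let $j\in A$. Fix $T$ with $T_{ik}=0$ for $i\in A\setminus\{j\}$ and $k\in B$. Let the $D_i\sim\iwp(\delta,U_i)$ be independent, and let $D'$ be as in (\ref{eq:marginal}). For bounded measurable $g$,
\begin{equation}
\EE\big[g(D',D_B)\Delta(D,T)^a\big]
=\EE\big[g(D_A,D_B)\,\Delta(D_A,T_{AA})^a\,\Delta(D_B,T_{BB})^a\,e^{-\tr(U_j\Xi_{jj})/2}\big].
\label{eq:elim}
\end{equation}
An integrand is zero where one of its factors $\Delta$ vanishes. The identity also holds for every section.

\medskip
{\it Proof.} In a section, put $K=D^{-1}+T$, so that $\Delta=\det K/\prod_i\det K_{ii}$ when $K\succ0$. Up to the product of the Wishart normalizing constants, the left side of (\ref{eq:elim}) integrates $g$ against
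\[
1\{K\succ0\}(\det K)^a\prod_i e^{-\tr(U_iK_{ii})/2}\,dK_{ii}.
\]
The Schur complement $K'=K_{AA}-\Xi$ differs from $K_{AA}$ only in block $(j,j)$, and $K'_{ii}=(D_i')^{-1}$. Moreover $K\succ0$ if and only if $K'\succ0$ and $K_{BB}\succ0$, and $\det K=\det K'\det K_{BB}$. For fixed $K_{BB}$, the substitution $K_{jj}=K'_{jj}+\Xi_{jj}$ is a translation. It gives the right side, with the same constant.

For bounded continuous $g$, let $M\to\infty$ using Appendix A and bounded convergence. Such $g$ determine finite measures. \qedwhite

\subsection*{C. Proof of Theorem 1}

Take $A=\{j\}$ in Lemma 2. Then $D'=Q_{jj}$, and the weight on the right of (\ref{eq:elim}) does not involve $D_j$. So for each fixed $T$, under the law of $D$ weighted by $\Delta^a$, the operator $Q_{jj}$ is $\iwp(\delta,U_j)$ and independent of $D_B$. Integrating over $T$ proves (ii). The same conclusion holds for sections.

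For (i), the upper bound follows from $\Delta\leq1$. Put $Z^M(T)=\EE\Delta(D^M,T)^a$, which is positive and converges to $Z_{\delta,U}(T)$. Let $\EE^M_s$ denote expectation for the law of $D^M$ weighted by $\Delta(D^M,sT)^a$, with $Q=D^M\odot sT$. By (ii),
\[
\EE_s^M|\tr(QT)|\leq\|T\|\tr U/(\delta-2).
\]
The function $s\mapsto\Delta(D^M,sT)^a$ is absolutely continuous on $[0,1]$. Its derivative is $a\Delta^a\tr(QT)$ where it is positive. Fubini's theorem therefore gives
\begin{equation}
\log Z^M(T)=a\int_0^1\EE_s^M\tr(QT)\,ds\ \geq\ -\|T\|\tr U/2 .
\label{eq:thermo}
\end{equation}
Letting $M\to\infty$ proves (i).

For (iii), let $m_0$ be the marginal law of the data under the graph with no edges. By Lemma 1(b),
\[
\prod_j\Big\{\iwp(\delta,U_j)(dD_j)\prod_rN(0,D_j)(dc_{rj})\Big\}
=m_0(d\mc_1,\dots,d\mc_n)\prod_j\iwp(\widetilde\delta,\widetilde U_j)(dD_j).
\]
Multiply by the remaining factors in (\ref{eq:model}) and Definition 2. The joint law of the data and $(D,T)$ is then
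\begin{equation}
m_0(d\mc_1,\dots,d\mc_n)\ \frac{\Delta(D,T)^{(\widetilde\delta-2)/2}}{I_G(\delta,U,\nu)}\prod_j\iwp(\widetilde\delta,\widetilde U_j)(dD_j)\ \widetilde\nu(dT).
\label{eq:joint}
\end{equation}
Its total mass is one, so $I_G(\widetilde\delta,\widetilde U,\widetilde\nu)$ is finite almost surely. It is positive by (i), and (iii) follows. \qedwhite

\subsection*{D. Lemma 3 and proof}

This lemma is the main step of the classification. The two independence assumptions give two continued fractions for the same law. We continue their equality analytically to weak interactions, where its first-order term identifies the marginal laws.

\stm{Lemma 3} Let $X,Y,C_1,C_2$ be random bounded nonnegative operators, with $X$ and $Y$ injective and $\EE\|X\|+\EE\|Y\|<\infty$. Let $\tau$ be a random bounded operator such that
\[
C_1=X\odot(\tau C_2\tau^*),\qquad C_2=Y\odot(\tau^*C_1\tau).
\]
Suppose that $X$ is independent of $(C_2,\tau)$ and that $Y$ is independent of $(C_1,\tau)$.
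\begin{itemize}
\item[(a)] The law of $(X,C_2,\tau)$ is determined by the three marginal laws of $X$, $Y$ and $\tau$.
\item[(b)] If $\tau$ is rich, then either $X$ and $Y$ are both nonrandom, or there is one $\delta>2$ such that every finite-dimensional compression $x$ of $X$ or $Y$ has law $\iw\{\delta,(\delta-2)\EE x\}$.
\end{itemize}

{\it Proof.} {\it Step 1: continued fractions.} Take mutually independent copies $X_k$ of $X$ and $Y_k$ of $Y$. For a fixed $t$ with $\|t\|\leq r$, define maps of nonnegative operators by
\[
\mathsf{x}_k(C)=X_k\odot(tCt^*),\qquad \mathsf{y}_k(C)=Y_k\odot(t^*Ct).
\]
Let $\rho(C,C')$ be the least $\rho\in[0,\infty]$ with $C\leq(1+\rho)C'$ and $C'\leq(1+\rho)C$. Inversion preserves $\rho$, and congruence does not increase it. If $0\leq F,F'\leq\omega I$, then $F'\leq\frac{\omega}{1+\omega}(I+F')$, and likewise for $F$. Therefore
\[
\rho(I+F,I+F')\leq\min\Big\{\omega,\ \frac{\omega}{1+\omega}\,\rho(F,F')\Big\}.
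\]
Since $\mathsf{y}_k(C)\leq Y_k$, this applies to $\mathsf{x}_k\mathsf{y}_k$ with $\omega_k=r^2\|X_k\|\|Y_k\|$. The ranges of the compositions $\mathsf{x}_1\mathsf{y}_1\cdots\mathsf{x}_N\mathsf{y}_N$ decrease in $N$ and are bounded above by $X_1$. Their $\rho$-diameters are at most $\omega_N\prod_{k<N}\omega_k/(1+\omega_k)$. The $\omega_k$ are finite, independent and identically distributed, so this bound has lower limit zero almost surely. Hence the compositions converge in norm, uniformly in the starting value and in $\|t\|\leq r$. Put
\[
C_2(t)=\lim_N\mathsf{y}_1\mathsf{x}_2\mathsf{y}_2\cdots\mathsf{x}_N\mathsf{y}_N(0),\qquad C_1(t)=\mathsf{x}_1\{C_2(t)\}.
\]

Condition on $\tau=t$. By independence, $(C_1,C_2)$ has the law of $(\mathsf{x}_1(C_2),C_2)$, and $C_2$ has the law of $\mathsf{y}_1(C_1)$, where the maps are independent of their arguments. Iterating shows that, for almost every $t$, the conditional law of $(C_1,C_2)$ is that of $(C_1(t),C_2(t))$. This proves (a).

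For nonnegative finite-rank $\Theta_1$ and $\Theta_2$, define
\[
\Phi(t)=\EE\exp[-\tr\{\Theta_1C_1(t)\}-\tr\{\Theta_2C_2(t)\}].
\]
Let $\bar\Phi(t)$ be the same expression for the pair built in the other order, that is, $\bar C_1(t)=\lim_N\mathsf{x}_1\mathsf{y}_2\mathsf{x}_2\cdots\mathsf{y}_N\mathsf{x}_N(0)$ and $\bar C_2(t)=\mathsf{y}_1\{\bar C_1(t)\}$. By symmetry, this pair also has the conditional law of $(C_1,C_2)$. So $\Phi(\tau)=\bar\Phi(\tau)$ almost surely. Both functions are norm continuous, by the uniform convergence. If $\tau$ is rich, it follows that $\Phi=\bar\Phi$ on a trace-norm ball $O$ in the space of finite-rank operators.

{\it Step 2: analytic continuation.} Replacing $t$ by $\sqrt z\,t$ turns $\mathsf{x}_k(C)$ into
\[
X_k^{1/2}(I+zX_k^{1/2}tCt^*X_k^{1/2})^{-1}X_k^{1/2}.
\]
Complexify the spaces and let $\operatorname{Re}z>0$. Let $\mathcal{S}$ be the closed sector between the rays through $1$ and $z$. Suppose that the numerical range of $C$ lies in the conjugate sector $\overline{\mathcal{S}}$. Since $z\overline{\mathcal{S}}=\mathcal{S}$, the operator in parentheses has numerical range in $1+\mathcal{S}$. It is therefore invertible, and the displayed operator again has numerical range in $\overline{\mathcal{S}}$. The same holds for $\mathsf{y}_k$.

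Thus the depth-$N$ approximations to $\Phi(\sqrt z\,t)$ are holomorphic and bounded by one on $\operatorname{Re}z>0$. They converge for real $z>0$. By Vitali's theorem $\Phi(\sqrt z\,t)$ is analytic in $z>0$, and so is $\bar\Phi(\sqrt z\,t)$. For $t\in O$ the two agree near $z=1$, and hence for all $z>0$.

{\it Step 3: differentiation at $z=0$.} For $F\geq0$ and $X_s=X\odot sF$, we have $dX_s/ds=-X_sFX_s$ and $X_sFX_s\leq\|F\|\|X\|X_s$. Hence
\[
0\leq\frac{d}{ds}e^{-\tr(\Theta X_s)}=\tr(\Theta X_sFX_s)e^{-\tr(\Theta X_s)}\leq\|F\|\|X\|.
\]
The difference quotients at $z=0$ of the integrand of $\Phi(\sqrt z\,t)$ are therefore bounded by the integrable variable $\|t\|^2\|Y_1\|(\|X_1\|+\|X_2\|)$. As $z\downarrow0$, the argument of $\mathsf{x}_1$ tends to $Y_1$ and the argument of $\mathsf{y}_1$ tends to $X_2$. The right derivative at zero is thus
\[
\EE\Big[\big\{\tr(\Theta_1X_1tY_1t^*X_1)+\tr(\Theta_2Y_1t^*X_2tY_1)\big\}e^{-\tr(\Theta_1X_1)-\tr(\Theta_2Y_1)}\Big].
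\]
For $\bar\Phi$, the $Y_1$ in the first trace becomes $Y_2$ and the $X_2$ in the second becomes $X_1$. Define
\[
\mathcal{A}_X(\Theta)=\EE\big[X\Theta X\,e^{-\tr(\Theta X)}\big],\qquad
\mathcal{B}_X(\Theta)=\EE\big[(X-\EE X)\,e^{-\tr(\Theta X)}\big],
\]
and similarly for $Y$. Equating the two derivatives gives
\[
\tr\{\mathcal{A}_X(\Theta_1)\,t\,\mathcal{B}_Y(\Theta_2)\,t^*\}
=\tr\{\mathcal{B}_X(\Theta_1)\,t\,\mathcal{A}_Y(\Theta_2)\,t^*\},\qquad t\in O.
\]
Both sides are quadratic in $t$, so the identity holds for every finite-rank $t$. For $t=u\otimes v$ it reads
\[
\langle u,\mathcal{A}_X(\Theta_1)u\rangle\langle v,\mathcal{B}_Y(\Theta_2)v\rangle
=\langle u,\mathcal{B}_X(\Theta_1)u\rangle\langle v,\mathcal{A}_Y(\Theta_2)v\rangle .
\]
By injectivity, $\langle u,\mathcal{A}_X(u\otimes u)u\rangle>0$ for $u\neq0$, and likewise for $Y$. The variables therefore separate, and there is one constant $\kappa$ such that
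\begin{equation}
\mathcal{B}_X=-\kappa\mathcal{A}_X,\qquad \mathcal{B}_Y=-\kappa\mathcal{A}_Y .
\label{eq:stein}
\end{equation}

{\it Step 4: solving (\ref{eq:stein}).} With $\xi=\langle u,Xu\rangle$, we have $\langle u,\mathcal{B}_X(u\otimes u)u\rangle=\mathrm{cov}(\xi,e^{-\xi})\leq0$, with equality only if $\xi$ is constant. So $\kappa\geq0$, and $\kappa=0$ makes $X$ and $Y$ nonrandom.

Let $\kappa>0$. Let $x$ be a finite-dimensional compression of $X$, which is positive definite, and put $m=\EE x$. Take $\Theta$ and a symmetric $F$ on the same subspace. Pairing (\ref{eq:stein}) with $F$ gives
\[
\EE\big[\tr\{F(x-m)\}\,g(x)\big]=\kappa\,\EE\big[\tr\{\nabla g(x)\,xFx\}\big]
\]
for $g(x)=e^{-\tr(\Theta x)}$. As a functional of $g$, the difference of the two sides is a tempered distribution supported in the cone of nonnegative matrices, and its Laplace transform vanishes. So the identity holds for every smooth $g$ with compact support.

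In the variable $k=x^{-1}$, the vector field $xFx$ becomes $-F$. The law $\mu$ of $k$ therefore satisfies $\kappa\nabla\mu=(k^{-1}-m)\mu$ on the open cone, in the sense of distributions. Hence $(\det k)^{-1/\kappa}e^{\tr(mk)/\kappa}\mu$ has zero gradient, and is a multiple of Lebesgue measure. This says that $x\sim\iw\{\delta,(\delta-2)m\}$ with $\delta=2+2/\kappa$. The same argument applies to $Y$. \qedwhite

\subsection*{E. Proof of Theorem 2 and Corollary 1}

{\it Part (i).} Suppose that a set $B$ has at most one neighbor in $A=V\setminus B$. Integrate (\ref{eq:elim}) against the product measure $\nu$, allowing $g$ to depend on $T$. The weight on the right is a function of $(D_A,T_{AA})$ times a function of $(D_B,T_{BB},T_{BA})$. Hence $P_A$ is independent of $P_{B|A}$, and $P_A$ follows the $G$-Wishart process of the induced graph on $A$, with the same parameters.

In a forest, the separator of a decomposition $(A,B)$ is empty, a node or an edge. Each component of $V\setminus A$ is adjacent to at most one node of the separator, since there are no cycles. Remove these components one at a time. By (\ref{eq:marginal}), removing one does not change the parameters $D_i$ or $T_{ik}$ of a node $i$ in another. So $P_{B|A}$ is independent of $P_A$.

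Removing leaves in the same way shows that the marginal law on an edge $e$ is the two-node process, and that
\begin{equation}
Z_{\delta,U}(T)=\prod_{e\in E}Z_e(T_e),
\label{eq:prod}
\end{equation}
where $Z_e$ is the function (\ref{eq:Z}) for the two nodes of $e$. The interaction in $P_e$ is $T_e$, with law proportional to $Z_e\nu_e$. Since $Z_e>0$, it is rich when $\nu_e$ has full support.

{\it Part (ii).} For an edge $(i,j)$, apply Lemma 3 to the marginal on that edge, with $X=Q_{ii}$, $Y=Q_{jj}$ and $\tau=T_{ij}$. Its hypotheses follow from (\ref{eq:recursion}) and the strong hyper Markov property. So $Q_{ii}$ and $Q_{jj}$ are both nonrandom, or both inverse-Wishart processes with the same $\delta$. The tree is connected, so the same alternative, with the same $\delta$, holds at every node.

In the second case, put $U_j=(\delta-2)\EE Q_{jj}\in\mathcal{K}$, and let $\nu_e$ be the law of $T_e$ divided by $Z_e$. By (\ref{eq:prod}), $I_G(\delta,U,\nu)=1$. By part (i) and Theorem 1(ii), the process $\gwp_G(\delta,U,\nu)$ is strong hyper Markov and reproduces the given laws of each $Q_{jj}$ and each $T_e$. By Lemma 3(a), it reproduces the law of each edge marginal $P_e$.

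Now root the tree and list the nodes so that parents precede children. For a node $k$, use the decomposition that cuts off its subtree at its parent. This shows that, under any strong hyper Markov law, the conditional distribution of $k$ given its parent is independent of the marginal on the earlier nodes. Such a law is therefore determined by its edge marginals, and the two laws coincide.

{\it Part (iii).} Suppose that a rich strong hyper Markov law exists, and let $\{1,2,3\}$ be a triangle. Apply Lemma 3 to the marginal on the triangle. Take for $X$ the covariance of $(c_1,c_2)$, for $Y$ that of $c_3$, and for $\tau$ the interaction between them. If $X$ were nonrandom, so would be the interaction in $P_{\{1,2\}}$, which contradicts richness. Hence $X$ is an inverse-Wishart process on $H^2$. By Lemma 1(c), the first coordinate of $c_1$ has conditional variance zero given $c_2$. But this variance is at least its conditional variance given all other nodes, which is $\langle e_1,D_1e_1\rangle>0$. This is a contradiction. \qedwhite

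\medskip
{\it Proof of Corollary 1.} Use coordinates in which $P_0$ has identity covariance. By the Feldman--H\'ajek theorem, the measures in question correspond to precision operators $K\succ0$ with $K-I$ Hilbert--Schmidt, and the total variation topology is the Hilbert--Schmidt topology (Bogachev 1998). The conditional distribution of node 2 given node 1 is equivalent to $(K_{22},K_{21})$. Put $Q=K^{-1}$.

Reweight the law by $\det_2K=\prod_l\lambda_le^{1-\lambda_l}\in(0,1]$, where the $\lambda_l$ are the eigenvalues of $K$. The support does not change. Moreover
\[
{\det}_2K={\det}_2(Q_{11}^{-1})\cdot{\det}_2(K_{22})\exp\{-\tr(K_{12}K_{22}^{-1}K_{21})\},
\]
and symmetrically, so both independences are preserved. Since $\|Q\|\det_2K\leq e$, the new law has $\EE\|Q\|<\infty$.

If the support has an interior point, then $K_{12}$ is rich and $Q_{11}$ is random. Apply Lemma 3 with $X=Q_{11}$, $Y=Q_{22}$, $C_j=K_{jj}^{-1}$ and $\tau=K_{12}$. The compressions of $Q_{11}$ are then inverse-Wishart with a common $\delta$. By the proof of Lemma 1(c), the first coordinate of node 1 has conditional variance zero given its other coordinates. This contradicts $Q_{11}\succ0$. \qedwhite

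\subsection*{F. Proof of Theorem 3}

Integrate $(D,T)$ out of (\ref{eq:joint}). Under $G$, the data have density
$I_G(\widetilde\delta,\widetilde U,\widetilde\nu)/I_G(\delta,U,\nu)$ with respect to $m_0$, where
\begin{equation}
I_G(\widetilde\delta,\widetilde U,\widetilde\nu)=\int L_n(T)\,\nu(dT),\qquad
L_n(T)=e^{-\tr(ST)/2}\,Z_{\widetilde\delta,\widetilde U}(T).
\label{eq:Ln}
\end{equation}
By Theorem 1(i), $0<L_n(T)\leq\exp(\|T\|\tr S/2)$. So the density is finite and positive everywhere, which gives mutual absolute continuity and (\ref{eq:post}).

The function $\Delta(\cdot,T)$ is bounded and continuous, so $L_n(T)$ is continuous in the data by Lemma 1(a). The same is true of its integral, by dominated convergence. Since $m_0$ has full support, a continuous version is unique.

In the truncated version, the same calculation gives (\ref{eq:post}) with $S^M$ in place of $S$ and $Z^M$ in place of $Z$. These converge for each $T$, and the same bound applies. Dominated convergence proves the last claim. \qedwhite

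\subsection*{G. Lemma 4 and proof}

We approximate $\log L_n(T)$ uniformly in $T$. The argument uses (\ref{eq:thermo}) and the fact that the marginal covariances are exactly inverse-Wishart for every value of the interaction. The error is therefore free of the dimension.

Let $\mathcal{H}$ be the Hilbert space of self-adjoint Hilbert--Schmidt operators on $H^p$ with zero diagonal blocks. For $W\in\mathcal{H}$, put $h(W)=-\frac12\log\det_2(I+W)$ if $I+W\succ0$, and $h(W)=\infty$ otherwise. This function is convex and lower semicontinuous. On its open domain it is smooth, and $-2\nabla h(W)$ is the off-diagonal part of $(I+W)^{-1}$. There $I+W\leq pI$, so the Hessian of $h$ is at least $1/(2p^2)$. Define
\[
\Psi(\Lambda)=\sup_{W\in\mathcal{H}}\{-\tfrac12\langle W,\Lambda\rangle-h(W)\},\qquad\Lambda\in\mathcal{H}.
\]
By strong convexity the maximizer $\mathsf{W}(\Lambda)$ is unique, and
\begin{equation}
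\Psi(0)=0,\quad \mathsf{W}(0)=0,\quad\nabla\Psi=-\tfrac12\mathsf{W},\quad
\|\mathsf{W}(\Lambda)-\mathsf{W}(\Lambda')\|_2\leq p^2\|\Lambda-\Lambda'\|_2 .
\label{eq:dual}
\end{equation}
If $\Lambda$ is the off-diagonal part of $(I+W)^{-1}$, then $W$ is a stationary point, so $W=\mathsf{W}(\Lambda)$. In particular $W^*=\mathsf{W}(\Lambda^*)$. Put
\[
\Lambda_T=\Sigma^{1/2}T\Sigma^{1/2},\qquad h^*=h(W^*),\qquad
\mathcal{D}(\Lambda)=h^*+\tfrac12\langle W^*,\Lambda\rangle+\Psi(\Lambda).
\]

\stm{Lemma 4} Under Condition 1, for all $\Lambda\in\mathcal{H}$,
\begin{equation}
b\min\{\|\Lambda-\Lambda^*\|_2^2,1\}\ \leq\ \mathcal{D}(\Lambda)\ \leq\ C\|\Lambda-\Lambda^*\|_2^2 .
\label{eq:Dbounds}
\end{equation}
Moreover, almost surely for all large $n$, and simultaneously for all $T\in\mathcal{H}$,
\begin{equation}
\big|\log L_n(T)-nh^*+n\mathcal{D}(\Lambda_T)\big|\ \leq\ Cn^{4/5}(1+\|T\|_2^2).
\label{eq:approx}
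\end{equation}

{\it Proof.} The function $\mathcal{D}$ and its gradient vanish at $\Lambda^*$, so (\ref{eq:dual}) gives the upper bound in (\ref{eq:Dbounds}). For $F$ in a small ball of $\mathcal{H}$, smoothness gives $h(W^*+F)\leq h^*-\frac12\langle F,\Lambda^*\rangle+C\|F\|_2^2$. Inserting $W^*+F$ in the supremum, we obtain
\[
\mathcal{D}(\Lambda)\geq-\tfrac12\langle F,\Lambda-\Lambda^*\rangle-C\|F\|_2^2 .
\]
Taking $F$ to be a suitable small negative multiple of $\Lambda-\Lambda^*$ gives the lower bound.

For (\ref{eq:approx}), note that $S/n$ is an average of independent Hilbert--Schmidt operators whose norms have all moments. So $\EE\|S/n-Q^*\|_2^{12}=O(n^{-6})$. By the Borel--Cantelli lemma and the strong law, almost surely for all large $n$,
\begin{equation}
\|S/n-Q^*\|_2\leq n^{-2/5},\qquad \tr S\leq Cn .
\label{eq:event}
\end{equation}
Fix such data. Since $\tr(Q^*T)=\langle W^*,\Lambda_T\rangle$,
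\begin{equation}
|\tr(ST)-n\langle W^*,\Lambda_T\rangle|\leq n^{3/5}\|T\|_2 .
\label{eq:linear}
\end{equation}

Put $N=\widetilde\delta-2$, and use (\ref{eq:thermo}) with parameters $(\widetilde\delta,\widetilde U)$. Under $\EE^M_s$, let $X=\diag(Q_{11},\dots,Q_{pp})$ and $\Lambda=X^{1/2}TX^{1/2}$. Extend the correlation matrix $X^{-1/2}QX^{-1/2}$ by the identity outside the section. Its inverse has off-diagonal part $s\Lambda$, so it equals $I+\mathsf{W}(s\Lambda)$. Hence $\tr(QT)=\langle\mathsf{W}(s\Lambda),\Lambda\rangle$. On the other hand, (\ref{eq:dual}) gives $\Psi(\Lambda_T)=-\frac12\int_0^1\langle\mathsf{W}(s\Lambda_T),\Lambda_T\rangle\,ds$. Subtracting and using (\ref{eq:dual}) again,
\[
|\log Z^M(T)+N\Psi(\Lambda_T)|\leq\frac{Np^2}{2}\sup_{0\leq s\leq1}\EE_s^M\big[(\|\Lambda\|_2+\|\Lambda_T\|_2)\|\Lambda-\Lambda_T\|_2\big].
\]
Let $\eta=\|X-\Sigma\|$. Since $\|X^{1/2}-\Sigma^{1/2}\|\leq\eta^{1/2}$, the quantity in brackets is at most $C\|T\|_2^2(\eta^{1/2}+\eta^2)$.

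By Theorem 1(ii), each $Q_{jj}$ has law $\iw(\widetilde\delta,\widetilde U_j^M)$, whatever $s$ and $T$ are. Lemma 1(d) and (\ref{eq:event}) then give
\[
\limsup_{M\to\infty}\ \sup_s\EE_s^M\eta^2
\leq C(\tr\widetilde U)^2/n^3+\|\widetilde U/N-\Sigma\|_2^2\leq Cn^{-4/5}.
\]
Applying Jensen's inequality and letting $M\to\infty$, we find
\[
|\log Z_{\widetilde\delta,\widetilde U}(T)+N\Psi(\Lambda_T)|\leq Cn^{4/5}\|T\|_2^2 .
\]
Finally, $N-n$ is constant and $0\leq\Psi(\Lambda_T)\leq C\|T\|_2^2$. Together with (\ref{eq:linear}), this proves (\ref{eq:approx}). \qedwhite

\subsection*{H. Proof of Theorem 4}

Put $J_n(G)=e^{-nh^*}I_G(\widetilde\delta,\widetilde U,\widetilde\nu)$. There are finitely many graphs, and the other factors in (\ref{eq:post}) do not depend on $n$. It is therefore enough to bound $J_n(G)/J_n(G^*)$. We work where (\ref{eq:approx}) holds. Young's inequality gives $Cn^{4/5}x^2\leq x^{12}+C'n^{24/25}$, so
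\begin{equation}
J_n(G)\leq e^{Cn^{24/25}}\int e^{-n\mathcal{D}(\Lambda_T)}\prod_{e\in E}e^{\|T_e\|_2^{12}}\,\nu_e(dT_e).
\label{eq:upper}
\end{equation}

{\it Part (i).} Suppose that $G$ misses an edge $e$ of $G^*$. Then $\|\Lambda_T-\Lambda^*\|_2\geq\|\Lambda_e^*\|_2>0$ for all $T$ supported on $G$. By (\ref{eq:Dbounds}) and (\ref{eq:upper}), $J_n(G)\leq e^{-bn}$.

The operator $\Lambda^*$ vanishes on the kernel of $\Sigma$. It is therefore a Hilbert--Schmidt limit of operators $\Lambda_T$ with $T$ of finite rank and supported on $G^*$. So for each $\epsilon>0$, we have $\mathcal{D}(\Lambda_T)<\epsilon$ on some ball of operators supported on $G^*$. This ball has positive $\nu$-measure, and (\ref{eq:approx}) gives $J_n(G^*)\geq e^{-2\epsilon n}$ for large $n$. This proves (i).

{\it Part (ii), upper bound.} The measure $\nu_0$ satisfies the assumptions of (i). It remains to consider a graph $G$ with an edge $e=(i,j)$ that is not in $G^*$. Define $R_j$ by $R_je_k=e^{-k/2}\Sigma_j^{-1/2}e_k$. By Condition 2(a), $R_j$ is Hilbert--Schmidt and has dense range. Comparing matrix entries shows that
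\begin{equation}
|t|_w=\|R_i^*\,\Sigma_i^{1/2}t\,\Sigma_j^{1/2}R_j\|_2 .
\label{eq:weak}
\end{equation}
Since $\Lambda_e^*=0$, (\ref{eq:Dbounds}) and (\ref{eq:weak}) give $\mathcal{D}(\Lambda_T)\geq b\min\{|T_e|_w^2,1\}$.

Split the integral in (\ref{eq:upper}) at $|T_e|_w=1/\log n$. Above this value, $e^{-n\mathcal{D}}\leq\exp\{-bn/(\log n)^2\}$. Below it, the factor $\exp\{-\exp(1/|T_e|_w)\}$ in (\ref{eq:nu0}) is at most $e^{-n}$. Hence, for large $n$,
\begin{equation}
J_n(G)\leq\exp\{-bn/(\log n)^2\}.
\label{eq:false}
\end{equation}

{\it Part (ii), lower bound.} For $x$ in the span of $e_1,\dots,e_M$, we have $x_k=\langle\Sigma_j^{-1/2}e_k,\Sigma_j^{1/2}x\rangle$. Hence $\|x\|^2\leq CM^{2\beta+1}\|\Sigma_j^{1/2}x\|^2$. There is therefore an operator $T_M$, supported on $G^*$ and on the first $M$ coordinates, such that
\[
\Lambda_{T_M}=\Pi_M\Lambda^*\Pi_M,\qquad\|T_M\|_2\leq CM^{2\beta+1}.
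\]
Since $(I+W^*)^{-1}-I=-(I+W^*)^{-1}W^*$ and $\Pi_M$ is block diagonal, Condition 2(b) gives
\[
\|\Lambda_{T_M}-\Lambda^*\|_2\leq C\|W^*(I-\Pi_M)\|_2=o(1/\log M).
\]

Take $M=\lfloor n^\epsilon\rfloor$ for a small fixed $\epsilon>0$, and put $r=(\log n)^{-2}$. Let $\mathcal{T}_n$ be the set of $T$ supported on $G^*$ with $\|T_e-(T_M)_e\|_2\leq r$ for every edge. Uniformly on $\mathcal{T}_n$, we have $\|\Lambda_T-\Lambda^*\|_2=o(1/\log n)$, and so $\mathcal{D}(\Lambda_T)=o\{(\log n)^{-2}\}$. By (\ref{eq:weak}), $|T_e|_w$ tends to $\|R_i^*\Lambda_e^*R_j\|_2$ for each edge $e=(i,j)$ of $G^*$. This limit is positive because $R_i$ and $R_j$ have dense range. So $\exp(1/|T_e|_w)$ stays bounded on $\mathcal{T}_n$.

For small $r$, we have $\gamma(\|t\|_2\leq r)\geq\exp(-r^{-5})$. To see this, choose $m$ of order $r^{-2}$ so that, with probability at least $1/2$, the entries outside the leading $m\times m$ block have squared norm at most $r^2/2$. Each of the other $m^2$ entries is at most $r/(2m)$ in absolute value with probability at least $br/m$.

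The squared Cameron--Martin norm of $(T_M)_e$ for $\gamma$ is at most $M^4\|T_M\|_2^2$. By the Cameron--Martin formula and the symmetry of balls,
\[
-\log\nu(\mathcal{T}_n)\leq C\big\{(1+\|T_M\|_2)^{12}+M^4\|T_M\|_2^2+r^{-5}\big\}.
\]
If $\epsilon$ is small enough, this bound is $O(n^{9/10})$, and so is the error in (\ref{eq:approx}) on $\mathcal{T}_n$. Restricting (\ref{eq:Ln}) to $\mathcal{T}_n$ therefore gives
\[
J_n(G^*)\geq\exp[-o\{n/(\log n)^2\}].
\]
Together with (\ref{eq:false}) and part (i), this proves (ii). \qedwhite

\section*{References}
\small
\rf Atay-Kayis, A., and Massam, H. (2005), ``A Monte Carlo method for computing the marginal likelihood in nondecomposable Gaussian graphical models,'' {\it Biometrika}, 92, 317--335.
\rf Baker, C. R. (1973), ``Joint measures and cross-covariance operators,'' {\it Transactions of the American Mathematical Society}, 186, 273--289.
\rf Bernadac, E. (1995), ``Random continued fractions and inverse Gaussian distribution on a symmetric cone,'' {\it Journal of Theoretical Probability}, 8, 221--259.
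\rf Bogachev, V. I. (1998), {\it Gaussian Measures}, Providence: American Mathematical Society.
\rf Dawid, A. P. (1981), ``Some matrix-variate distribution theory: notational considerations and a Bayesian application,'' {\it Biometrika}, 68, 265--274.
\rf Dawid, A. P., and Lauritzen, S. L. (1993), ``Hyper Markov laws in the statistical analysis of decomposable graphical models,'' {\it Annals of Statistics}, 21, 1272--1317.
\rf Dey, D., Banerjee, S., Lindquist, M., and Datta, A. (2022), ``Graph-constrained analysis for multivariate functional data,'' arXiv:2209.06294.
\rf Geiger, D., and Heckerman, D. (1998), ``A characterization of the bivariate Wishart distribution,'' {\it Probability and Mathematical Statistics}, 18, 119--131.
\rf Geiger, D., and Heckerman, D. (2002), ``Parameter priors for directed acyclic graphical models and the characterization of several probability distributions,'' {\it Annals of Statistics}, 30, 1412--1440.
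\rf Johnson, V. E., and Rossell, D. (2010), ``On the use of non-local prior densities in Bayesian hypothesis tests,'' {\it Journal of the Royal Statistical Society, Series B}, 72, 143--170.
\rf Letac, G., and Seshadri, V. (1983), ``A characterization of the generalized inverse Gaussian distribution by continued fractions,'' {\it Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete}, 62, 485--489.
\rf Letac, G., and Weso\l owski, J. (2000), ``An independence property for the product of GIG and gamma laws,'' {\it Annals of Probability}, 28, 1371--1383.
\rf Li, B., and Solea, E. (2018), ``A nonparametric graphical model for functional data with application to brain networks based on fMRI,'' {\it Journal of the American Statistical Association}, 113, 1637--1655.
\rf Massam, H., and Weso\l owski, J. (2004), ``The Matsumoto--Yor property on trees,'' {\it Bernoulli}, 10, 685--700.
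\rf Matsumoto, H., and Yor, M. (2001), ``An analogue of Pitman's $2M-X$ theorem for exponential Wiener functionals, Part II,'' {\it Nagoya Mathematical Journal}, 162, 65--86.
\rf Niu, J., Hur, B., Absher, J., and Brown, D. A. (2021), ``Bayesian regularization for functional graphical models with applications to neuroimaging,'' arXiv:2110.05575.
\rf Niu, Y., Pati, D., and Mallick, B. K. (2021), ``Bayesian graph selection consistency under model misspecification,'' {\it Bernoulli}, 27, 637--672.
\rf Qiao, X., Guo, S., and James, G. M. (2019), ``Functional graphical models,'' {\it Journal of the American Statistical Association}, 114, 211--222.
\rf Roverato, A. (2002), ``Hyper inverse Wishart distribution for non-decomposable graphs and its application to Bayesian inference for Gaussian graphical models,'' {\it Scandinavian Journal of Statistics}, 29, 391--411.
\rf Shah, A., Wilson, A. G., and Ghahramani, Z. (2014), ``Student-$t$ processes as alternatives to Gaussian processes,'' arXiv:1402.4306.
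\rf Waghmare, K. G., Masak, T., and Panaretos, V. M. (2023), ``The functional graphical lasso,'' arXiv:2306.02347.
\rf Wang, H. (2015), ``Scaling it up: stochastic search structure learning in graphical models,'' {\it Bayesian Analysis}, 10, 351--377.
\rf Zapata, J., Oh, S.-Y., and Petersen, A. (2022), ``Partial separability and functional graphical models for multivariate Gaussian processes,'' {\it Biometrika}, 109, 665--681.
\rf Zhang, L., Baladandayuthapani, V., Neville, Q., Quevedo, K., and Morris, J. S. (2021), ``Bayesian functional graphical models,'' arXiv:2108.05034.
\rf Zhu, H., Strawn, N., and Dunson, D. B. (2016), ``Bayesian graphical models for multivariate functional data,'' {\it Journal of Machine Learning Research}, 17; arXiv:1411.4158.

\end{document}
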